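\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{A Mean Field Competition with Prize Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rank-based rewards in a mean field race with quadratic costs, where finitely many Poissonian research stages are followed by a fixed amount of development work. First, we show that any reward minimizing the time until a given fraction of the population has finished pays only finitely many different prizes to that fraction, however small the development task is. Thus, the smooth and concave optimal reward found by Nutz and Zhang is not robust to the mechanism of the race. Second, for identical agents with one research stage, we find the sharp asymptotics as the relative cost $\eps$ of development vanishes. The principal loses time of order $(\eps\log(1/\eps))^{2/3}$ with the best tiers and at least of order $\sqrt{\eps}$ with any concave reward. The same asymptotics hold when development is a second Poissonian stage.
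\end{abstract}

\section{Introduction}\label{se:intro}

This paper studies how a principal should divide a budget among the ranks of a large race in order to minimize the time until a fraction $\alpha\in(0,1)$ of the agents has finished. Nutz and Zhang~\cite{NZ19} solved this problem for identical agents who need one Poissonian success and can buy the intensity $\lambda$ at the cost rate $c\lambda^2$. With a budget $B$, the optimal reward at rank $r<\alpha$ is
\begin{equation}\label{eq:NZ}
\begin{split}
R^*(r)&=\frac BC\left\{\frac1{\sqrt{2-r}}+\frac12\int_r^\alpha\frac{\dd y}{(1-y)\sqrt{2-y}}\right\},\\
C&=\frac12\int_0^\alpha\frac{\sqrt{2-r}}{1-r}\,\dd r,
\end{split}
\end{equation}
and the minimal time is $4cC^2/B$. The function $R^*$ is smooth, strictly decreasing and concave on $[0,\alpha)$. In their introduction, they ask whether this shape persists under other mechanisms of competition.

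We show that it does not, and that another shape takes its place in a large class of races. Suppose that a discovery has to be written up or turned into a product before it counts. Research consists of finitely many Poissonian stages with quadratic costs, and finitely many types of agents may differ in the number and the costs of these stages. After the breakthrough, everybody faces the same deterministic development task, which costs $D/d$ if it is carried out in $d$ units of time. Our main result, Theorem~\ref{th:tiers}, states that for every such research technology and every $D>0$, \emph{an optimal reward takes only finitely many values on $[0,\alpha)$}. Any other reward is strictly improved by one of this kind. Here the principal selects the equilibrium if there are several. For identical agents with one research stage, an optimum exists, pays nothing beyond rank $\alpha$ and has a unique equilibrium (Theorem~\ref{th:single}).

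The reason is the following. A decreasing reward keeps agents from postponing their research, but it also makes them rush through development. The principal ultimately pays for this rush, although she does not care about the order of the first $\alpha$ arrivals. In equilibrium, the expenditure on development is proportional to the \emph{square root} of the rate at which a breakthrough loses value, whereas research responds only to integrals of that rate. It is therefore cheaper to concentrate the time pressure before a few deadlines, and prize tiers create such deadlines.

Our second result explains how the tiers relate to~\eqref{eq:NZ}. Consider identical agents with one research stage and let $\eps=D/(4c)$ tend to zero. The optimal rewards converge to $R^*$ through staircases with more and more steps. The minimal time exceeds $4cC^2/B$ by a term of order $(\eps\log(1/\eps))^{2/3}$, and the number of tiers needed to achieve this is of order $(\eps\log(1/\eps))^{-1/3}$; both constants are explicit (Theorem~\ref{th:asymp}). Rewards that are concave on $[0,\alpha)$ lose at least the larger order $\sqrt\eps$. These asymptotics remain true, with the same constants, if development is a second Poissonian stage. Concavity thus fails even for purely Poissonian races arbitrarily close to the one in~\cite{NZ19}.

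\subsection{Literature}

Races with a research and a development phase go back to Grossman and Shapiro~\cite{GS87}, and Harris and Vickers~\cite{HV87} consider many stages; both study two players and a given prize. Among mean field games, the closest work is~\cite{NZ19}, from which we take the research model and the principal's objective. Bayraktar, Cvitani\'c and Zhang~\cite{BCZ19} treat that objective for the hitting time of a controlled Brownian motion. Other design problems are solved by Bayraktar and Zhang~\cite{BZ21} and Nutz and Zhang~\cite{NZ23}. These solutions rest on explicit or semi-explicit equilibria, which are not available here.

In static large contests, Olszewski and Siegel~\cite{OS20} find that convex costs favor many gradually declining prizes, while Krishna, Lychagin, Olszewski, Siegel and Tergiman~\cite{KLOST22} show that pooling ranks can benefit the contestants by reducing wasteful effort. Valvassori Bolg\`e~\cite{VB26} obtains optimal step functions from an extreme point argument that bounds the number of steps in terms of the number of types. Our development phase is a contest with a continuum of types, the breakthrough times, whose distribution depends on the reward. The nearest analogue of Theorem~\ref{th:tiers} that we know is due to Bergemann, Heumann and Morris~\cite{BHM22}, who show that a seller who also controls the buyers' information offers a finite menu. As in their work, pooling a short interval yields a gain that dominates the distortion, although the source of the gain and the proof differ. Our reduction to monotone schedules is the standard one of Myerson~\cite{My81}. The balance behind the exponents $2/3$ and $1/3$ is familiar from singularly perturbed variational problems; see M\"uller~\cite{Mu93} and Alberti and M\"uller~\cite{AM01}.

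Section~\ref{se:game} introduces the game and describes its equilibria. Section~\ref{se:principal} contains the results on optimal rewards, and Section~\ref{se:conv} treats the limit of vanishing development cost. All proofs are in Appendix~\ref{se:proofs}.

\section{Mean Field Game}\label{se:game}

There is a unit mass of independent, risk-neutral agents. As in~\cite{NZ19}, we identify proportions with probabilities by the exact law of large numbers~\cite{Sun06}. Each agent belongs to one of finitely many types, a type being a vector $(c_0,\dots,c_{K-1})$ of positive numbers whose length $K\ge1$ may depend on the type. The agent starts in stage $0$ and moves from stage $k$ to $k+1$ with a locally bounded intensity $\lambda_k(t)\ge0$ of his choice, paying the cost rate $c_k\lambda_k(t)^2$. Reaching stage $K$ is his \emph{breakthrough}. We suppress the type in the notation and set $\theta_k=1/(4c_k)$. The \emph{single-stage case} is that of one type with $K=1$ and $c_0=c$.

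After a breakthrough at time $s$, one unit of development work remains. Working at a given speed costs $D>0$ times the squared speed per unit of time, so that the least cost of \emph{arriving} at time $t>s$ is $D/(t-s)$. The agent may also give up, which we write as $t=\infty$. Agents who never arrive receive nothing.

A \emph{reward scheme} is a decreasing,\footnote{Monotonicity is weak unless stated otherwise.} right-continuous function $R:[0,1]\to\R_+$ with $R(1-)=R(1)=0$. It is \emph{tiered} if it takes finitely many values; the level sets of its positive values are the \emph{tiers}. Let $\rho(t)$ be the proportion of agents who have arrived by time $t$. An agent arriving at $t$ receives $P(t)=R(\rho(t))$ if $\rho$ is continuous at $t$. Otherwise ties are broken at random, and $P(t)$ is the average of $R$ over $[\rho(t-),\rho(t))$. With $P(\infty)=0$, a breakthrough at time $s$ is worth
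\begin{equation}\label{eq:dev}
v(s)=\sup_{t\in(s,\infty]}\left\{P(t)-\frac D{t-s}\right\}.
\end{equation}
An \emph{equilibrium} consists of $\rho$, a maximizer $\tau(s)$ in~\eqref{eq:dev} for each $s\ge0$, and intensities for each type. The intensities must maximize the expected value of the breakthrough minus the cost of research, and the resulting arrival times must have the distribution function $\rho$. We write $F$ for the (possibly defective) distribution function of the breakthrough times in the population and $f$ for its density.

The research phase is a standard control problem.

\begin{lemma}\label{le:research}
Let $v:\R_+\to\R_+$ decrease to zero. The value functions $V_k$ of the stages form the unique solution of
\begin{equation}\label{eq:HJ}
V_k'=-\theta_k(V_{k+1}-V_k)^2\quad(k<K),\qquad 0\le V_0\le\dots\le V_K=v.
\end{equation}
The essentially unique optimal intensities are $\lambda_k=2\theta_k(V_{k+1}-V_k)$. They are positive exactly where $v>0$.
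\end{lemma}

It is convenient to parametrize equilibria by $\tau$. A \emph{schedule} is an increasing, right-continuous function $\tau:\R_+\to(0,\infty]$ such that $d(s)=\tau(s)-s$ has a positive lower bound and $d^{-2}$ is integrable. Given a schedule, we set
\begin{equation}\label{eq:sched}
e=\frac Dd,\qquad p=\frac D{d^2},\qquad v(s)=\int_s^\infty p(t)\,\dd t,\qquad \pi=v+e,
\end{equation}
and obtain $F$ from Lemma~\ref{le:research}. An agent who breaks through at $s$ will spend $e(s)$ on development and win the prize $\pi(s)$.

\begin{proposition}\label{pr:sched}
In any equilibrium, the right-continuous version of $\tau$ is a schedule, the two definitions of $v$ agree, and
\begin{equation}\label{eq:Rpi}
R(F(s))=\pi(s)\quad\text{if }\tau(s)<\infty,\qquad R=0\quad\text{on }[F(\infty),1].
\end{equation}
Conversely, any schedule is an equilibrium for the reward scheme defined by~\eqref{eq:Rpi}. The function $\pi$ decreases to zero, and $\pi(s)=\pi(s')$ if and only if $\tau(s)=\tau(s')$.
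\end{proposition}

In particular, all agents in a tier arrive at the same time: the competition creates a deadline for each tier.

\begin{proposition}\label{pr:unique}
In the single-stage case, every tiered reward scheme has an essentially unique equilibrium.
\end{proposition}

\section{Mean Field Principal--Agent Problem}\label{se:principal}

Fix $\alpha\in(0,1)$ and $B>0$. The completion time of an equilibrium is $T_\alpha=\inf\{t:\rho(t)\ge\alpha\}$. Let $T^*_\alpha$ be its infimum over all reward schemes with $\int_0^1R(r)\,\dd r\le B$ and all their equilibria. Such a scheme is \emph{optimal} if one of its equilibria attains $T^*_\alpha$.

\begin{theorem}\label{th:tiers}
Consider any finite set of types and any $D>0$. Every optimal reward scheme takes finitely many values on $[0,\alpha)$.

More precisely, consider an equilibrium of a scheme taking infinitely many values on $[0,\alpha)$. Then there is a scheme with the same budget and finitely many values on $[0,\alpha)$ which has an equilibrium with strictly smaller completion time.
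\end{theorem}

The proof shows that to first order, the principal minimizes an integral of $fe+\Lambda e^2/D$, where $\Lambda$ is a shadow price of time pressure that summarizes the response of the research phase. Where deadlines accumulate, this expression has to be stationary in $e$. That forces $\Lambda<0$, so that the stationary point is a maximum. Separate arguments are needed at the first and the last relevant rank, where $f$ may vanish.

For the research technology of~\cite{NZ19}, more can be said. We measure the relative cost of development by
\[
\eps=\frac D{4c}.
\]

\begin{theorem}\label{th:single}
In the single-stage case, an optimal reward scheme exists for every $\eps>0$. Every optimal scheme has a unique equilibrium and is of the form
\[
R=\sum_{j=1}^nR_j\1_{[r_{j-1},r_j)},\qquad R_1>\dots>R_n>0,\quad 0=r_0<\dots<r_n=\alpha.
\]
There is $\eps_0<\infty$, depending only on $\alpha$, such that $(B/\alpha)\1_{[0,\alpha)}$ is the only optimal scheme for $\eps\ge\eps_0$.
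\end{theorem}

\begin{remark}
Beyond the single-stage case, we do not claim that $T^*_\alpha$ is attained, that equilibria are unique, or that the ranks after $\alpha$ go unpaid. The proof does show that an optimum exists, and has finitely many values on $[0,\alpha)$, if the budget constraint is replaced by $\int_0^1R(r)\,\dd r+\mu R(0)\le B$ for any $\mu>0$.
\end{remark}

\section{Convergence to the One-Stage Competition}\label{se:conv}

We now consider the single-stage case with $\alpha,B,c$ fixed and $\eps\to0$. Besides the model above, which we call \emph{fixed development}, we treat \emph{Poissonian development}. There, the breakthrough is followed by a second Poissonian stage with the cost rate $(D/4)\lambda^2=\eps c\lambda^2$, and the agent arrives when this stage is completed. Equilibria and $T_\alpha^*$ are defined as before, with a choice of intensity in place of the choice of $\tau$. Recall $R^*$ and $C$ from~\eqref{eq:NZ} and set
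\begin{align*}
C_1&=\frac{C}{32^{1/3}}\int_0^\alpha\frac{\dd r}{(2-r)^{5/6}(1-r)^{1/3}},\\
N_\eps&=\frac1{(32\,\eps\log(1/\eps))^{1/3}}\int_0^\alpha\frac{\dd r}{(2-r)^{1/3}(1-r)^{4/3}}.
\end{align*}

\begin{theorem}\label{th:asymp}
In the single-stage case, with either fixed or Poissonian development, the following hold as $\eps\to0$ for schemes with budget at most $B$.
\begin{enumerate}[label=(\roman*)]
\item The minimal completion time satisfies
\begin{equation}\label{eq:expansion}
T^*_\alpha=\frac{4c}B\Big\{C^2+(C_1+o(1))\big(\eps\log(1/\eps)\big)^{2/3}\Big\}.
\end{equation}
This expansion is attained by tiered schemes with $(1+o(1))N_\eps$ tiers.
\item If schemes $R_\eps$ have equilibria attaining the expansion~\eqref{eq:expansion}, then $R_\eps\to R^*$ locally uniformly on $(0,\alpha)$, and $R_\eps$ takes at least $(1+o(1))N_\eps$ values on $[0,\alpha)$.
\item There is $C_2>0$ such that for small $\eps$, every equilibrium of every scheme that is concave on $[0,\alpha)$ satisfies $T_\alpha\ge\frac{4c}B\{C^2+C_2\sqrt\eps\}$.
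\end{enumerate}
\end{theorem}

Thus $R^*$ gives the right prize levels in the limit, but its own loss is of a larger order than that of a suitable staircase. For Poissonian development, the theorem says that tiers are optimal up to the error term in~\eqref{eq:expansion}; we do not claim that they are exactly optimal.

\appendix
\section{Proofs}\label{se:proofs}

The letter $M$ denotes a finite constant that may change from line to line.

\subsection{Proofs for Section~\ref{se:game}}

\begin{proof}[Proof of Lemma~\ref{le:research}]
Given $V_{k+1}$, solve $V_k'=-\theta_k((V_{k+1}-V_k)^+)^2$ on $[0,n]$ with $V_k(n)=0$. As $V_{k+1}$ is decreasing, the solution stays below $V_{k+1}$. It increases with $n$, and the limit solves~\eqref{eq:HJ}. Any solution of~\eqref{eq:HJ} vanishes at infinity. Completing the square thus shows that the payoff of intensities $\tilde\lambda$, started in stage $k$ at time $s$, is $V_k(s)$ minus the expected integral of $c_j(\tilde\lambda_j-\lambda_j)^2$, where $j$ is the current stage. This gives optimality and uniqueness.

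The gap $x=V_{k+1}-V_k\ge0$ satisfies $\dd x\le\theta_kx^2\,\dd s$. If $x(s)=0$, then $x=0$ on $[s,\infty)$, so that $V_k$ is constant there and $V_{k+1}(s)=V_k(s)=0$. Hence $V_{k+1}(s)>0$ implies $x(s)>0$. For right-continuous $v$, as always below, it also implies $V_k(s)>0$, and the last claim follows by induction. (For other $v$, pass to the right-continuous version.)
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sched}]
Let $\tau$ be a schedule. Comparing $\tau$ with the constant $\tau(s')$ in the integral for $v(s)-v(s')$ yields
\begin{equation}\label{eq:IC}
\pi(s')-\frac D{\tau(s')-s}\le v(s)\qquad\text{whenever }\tau(s')>s,
\end{equation}
with equality if $\tau(s)=\tau(s')$. As $v(s)=\pi(s)-D/(\tau(s)-s)$ and $e\in L^2$, the claims about $\pi$ follow. Since $F$ is continuous and strictly increasing on $\{\tau<\infty\}=\{v>0\}$, formula~\eqref{eq:Rpi} defines a reward scheme. It is constant on each block of tied ranks, so that $P(\tau(s))=\pi(s)$. Given $t>s$, let $s'=\min\{s'':\tau(s'')\ge t\}$. Then $P(t)\le R(\rho(t-))=\pi(s')$ and $t\le\tau(s')$. By~\eqref{eq:IC}, arriving at $t$ yields at most $v(s)$, and we have an equilibrium.

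Now consider any equilibrium. We first show that $z=\lim_{t\to\infty}P(t)$ is zero. This is clear if everybody arrives. Otherwise, suppose that $z>0$. Then $v\ge z$, nobody gives up, and some type has a probability $q>0$ of never breaking through. The contribution of the times after $s$ to its payoff is at most $R(0)$ times the probability of a breakthrough after $s$, which tends to zero. Switching to small constant intensities at time $s$ would contribute at least $qz/2$, a contradiction. Hence $z=0$, $R(\rho(\infty))=0$ and $v$ decreases to zero.

The function $-D/(t-s)$ has strictly increasing differences, so $\tau$ is increasing. Moreover, $v\ge0$ gives $d\ge D/R(0)$. Using $\tau(s)$ at a nearby time $s'$ and vice versa, we see that $v$ is Lipschitz with $v'=-D/d^2$ a.e. Thus we have a schedule, and $P(\tau)=\pi$ a.e. If $R$ were not constant on a block $[\rho(t-),\rho(t))$, arriving just before $t$ would be strictly better than arriving at $t$. As the agents arrive in the order of their breakthroughs, \eqref{eq:Rpi} follows.
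\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unique}]
We may assume $R\ne0$. Let $\bar r<1$ be the end of the last tier. In an equilibrium, $\bar s=\inf\{\tau=\infty\}$ is finite because $\pi\to0$, and on $[0,\bar s]$ we have
\[
v'=-\frac{(R(F)-v)^2}D,\quad V_0'=-\theta_0(v-V_0)^2,\quad F'=2\theta_0(v-V_0)(1-F)
\]
with $(v,V_0,F)(\bar s)=(0,0,\bar r)$. This autonomous system is polynomial within each tier, so it can be solved backward uniquely, tier by tier. Along the solution, $e=R(F)-v$ and $x=v-V_0$ are positive before $\bar s$. As $x'\le\theta_0x^2$, the function $1/x$ grows at most linearly in backward time. Hence $F$ reaches zero in finite time, which determines $\bar s$. Conversely, $\tau=s+D/e$ is constant within tiers and jumps upward between them, so it is a schedule satisfying~\eqref{eq:Rpi}.
\end{proof}

\subsection{Proofs for Section~\ref{se:principal}}

For a schedule $\tau$ and $\mu\ge0$, define
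\[
b_\mu(\tau)=\int_0^\infty\pi\,\dd F+\mu\pi(0),\qquad J_\mu(\tau)=T_\alpha(\tau)\,b_\mu(\tau),
\]
with $J_\mu=\infty$ if $T_\alpha=\infty$. By~\eqref{eq:Rpi}, $b_0$ is the budget. Moreover, $T_\alpha\le t$ if and only if there is $s$ with $F(s)\ge\alpha$ and $\tau(s-)\le t$. Replacing $\tau$ by $\gamma\tau(\cdot/\gamma)$ multiplies $T_\alpha$ by $\gamma$ and divides $b_\mu$ by $\gamma$. Hence the principal's problem is to minimize $J_0$, and we may normalize $T_\alpha=1$.

The infimum of $J_\mu$ is finite. Indeed, offer one prize $Q>2D$ for arriving by time $1$ and fix $\alpha'\in(\alpha,1)$. Every type can break through by time $1/2$ with probability $\alpha'$ at a finite cost, so its value is at least $\alpha'(Q-2D)-M$. For large $Q$, its optimal probability of winning must then exceed $\alpha$.

\begin{lemma}\label{le:compact}
If $T_\alpha(\tau_n)=1$ and $\sup_n\pi_n(0)<\infty$, there is a schedule $\tau$ with $T_\alpha(\tau)\le1$ and $b_\mu(\tau)\le\liminf b_\mu(\tau_n)$. In particular, $J_\mu$ has a minimizer for $\mu>0$.
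\end{lemma}

\begin{proof}
Along a subsequence realizing the lower limit, $\tau_n$ converges a.e.\ to a schedule $\tau$, by Helly's theorem and Fatou's lemma. The uniformly Lipschitz functions $V^n_k$ may be assumed to converge locally uniformly. Their limits $\bar V_k$ solve~\eqref{eq:HJ} with $v+z$ in place of $v$, for some constant $z\ge0$. They are monotone and their differences are square integrable, so all of them tend to $z$ at infinity. Hence $\bar V_k-z=V_k$, and $f_n\to f$ locally uniformly. As $\pi_n\to\pi+z$ a.e., we obtain the bound on $b_\mu$. If $s$ is a limit point of $\min\{F_n=\alpha\}\le1$, then $F(s)=\alpha$ and $\tau(s-)\le1$.
\end{proof}

Next, we compute the response of the research phase. Fix a schedule. Let $m_k(t)$ be the mass of a type in stage $k$, and let $G_k(t,s)$ be the probability of a breakthrough by time $s$ given stage $k$ at time $t\le s$, with $G_K=1$. By coupling, $H_k=G_{k+1}-G_k$ takes values in $[0,1]$. Define the bounded, continuous kernel
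\[
\Gamma(s,s')=\sum\int_0^{s\wedge s'}2\theta_km_k(t)H_k(t,s)H_k(t,s')\,\dd t\ge0,
\]
where $s$ ranges over a bounded interval, $s'\ge0$, and the sum is over all types and all $k<K$. We write $\|\cdot\|$ for the $L^1$ norm.

\begin{lemma}\label{le:response}
Let $\tilde\tau$ be a schedule which equals $\tau$ on $[\bar s,\infty)$. Then
\begin{align*}
\tilde F(s')-F(s')&=\int\Gamma(s,s')(\tilde p-p)(s)\,\dd s+O(\|\tilde e-e\|^2),\\
b_\mu(\tilde\tau)-b_\mu(\tau)&=\int\big[f(\tilde e-e)+\Lambda_0(\tilde p-p)\big]\dd s+\mu(\tilde e-e)(0)+O(\|\tilde e-e\|^2),
\end{align*}
where $\Lambda_0(s)=\mu+F(s)+\int\Gamma(s,s')(-\dd\pi(s'))$. For a given model, the constants depend only on $\bar s$ and on a bound for $\pi(0)$ and $\tilde e$.
\end{lemma}

\begin{proof}
Let $q=\tilde p-p$, so that $\|q\|\le M\|\tilde e-e\|$. The differences $U_k=\tilde V_k-V_k$ of value functions are bounded by $\|q\|$ and vanish after $\bar s$. They satisfy
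\[
-U_k'=\lambda_k(U_{k+1}-U_k)+\theta_k(U_{k+1}-U_k)^2,\qquad U_K(t)=\int_t^{\bar s}q\,\dd s.
\]
Since $-\partial_tG_k=\lambda_kH_k$, we get $U_k(t)=\int_t^{\bar s}G_k(t,s)q(s)\,\dd s+O(\|q\|^2)$, and hence
\[
(\tilde\lambda_k-\lambda_k)(t)=2\theta_k\int_t^{\bar s}H_k(t,s)q(s)\,\dd s+O(\|q\|^2),\qquad t\le\bar s.
\]
In particular, $\tilde m_k-m_k$ and $\tilde f-f$ are $O(\|q\|)$ on $[0,\bar s]$. Differentiating $\sum_{k\le K}\tilde m_k(t)G_k(t,s')$ in $t$ shows that
\[
\tilde F(s')-F(s')=\sum\int_0^{s'\wedge\bar s}\tilde m_k(\tilde\lambda_k-\lambda_k)H_k(t,s')\,\dd t,
\]
and the first formula follows. For the second, write the change of $b_0$ as $\int(\tilde\pi-\pi)\tilde f\,\dd s+\int(\tilde F-F)(-\dd\pi)$ and use $\int(\tilde v-v)f\,\dd s=\int Fq\,\dd s$.
\end{proof}

In the next three statements, $\mu\ge0$ and $\tau$ is a minimizer of $J_\mu$ with $T_\alpha=1$. Let $\sigma=\sup\{s:\tau(s)\le1\}$. Then $\sigma<1$, $\tau(\sigma-)=1$ and $F(\sigma)\ge\alpha$. The density $f$ is continuous, and for $s>0$ we have $f(s)>0$ if and only if $v(s)>0$; in particular, $f>0$ on $(0,\sigma)$. A \emph{test function} is a Lipschitz function $\varphi$ on $\R_+$ with bounded support, and $\varphi(\infty)=0$. Note that $\tau+h\varphi(\tau)$ is a schedule for small $|h|$ and equals $\tau$ outside a bounded interval.

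\begin{lemma}\label{le:multiplier}
There is $\kappa\in\R$, with $\kappa=0$ if $F(\sigma)>\alpha$, such that the following holds. Let the schedules $\tau_h$ equal $\tau$ outside a fixed bounded interval, with $e_h$ uniformly bounded, $\|e_h-e\|\to0$ and $e_h(0)\to e(0)$ as $h\to0$. Let $\sigma_h\to\sigma$ satisfy $\tau_h(\sigma_h-)\le1$ and set $A_h=F_h(\sigma_h)-F(\sigma)$. Then
\[
b_\mu(\tau_h)-b_\mu(\tau)\ge\kappa A_h-o(|A_h|).
\]
\end{lemma}

\begin{proof}
We have $A_h\to0$. If $F(\sigma)>\alpha$, then $T_\alpha(\tau_h)\le1$ for small $h$ and the claim is clear. Let $F(\sigma)=\alpha$. Fix a test function $\varphi\ge0$ with $\varphi=1$ on $[0,1]$ and consider $\tau_{h,\eta}=\tau_h-\eta\varphi(\tau_h)$, so that $\tau_{h,\eta}(\sigma_h-)\le1-\eta$. Lemma~\ref{le:response}, applied at $\tau_h$, gives uniformly in $h$ that
\begin{align*}
F_{h,\eta}(\sigma_h)&=\alpha+A_h+\eta X_h+O(\eta^2),\\
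(1-\eta)b_\mu(\tau_{h,\eta})&=b_\mu(\tau_h)+\eta Y_h+O(\eta^2).
\end{align*}
As $h\to0$, the intensities and the kernels $\Gamma_h$ converge uniformly, and the measures $-\dd\pi_h$ converge weakly. Therefore $X_h$ and $Y_h$ tend to the corresponding coefficients $X,Y$ for $(\tau,\sigma)$, where $X=2D\int\Gamma(s,\sigma)\varphi(\tau)d^{-3}\,\dd s>0$. We can thus choose $\eta=-(1+o(1))A_h/X$ with $F_{h,\eta}(\sigma_h)=\alpha$. Minimality yields $(1-\eta)b_\mu(\tau_{h,\eta})\ge b_\mu(\tau)$, which is the claim with $\kappa=Y/X$.
\end{proof}

Let $\nu$ be the measure $-\dd\pi$ minus a point mass of size $\kappa$ at $\sigma$, and set
\[
\Lambda(s)=\Lambda_0(s)-\kappa\Gamma(s,\sigma)=\mu+F(s)+\int\Gamma(s,s')\,\nu(\dd s').
\]
Let $\varphi$ be a test function with $\varphi(1)=0$ and $\tau_h=\tau+h\varphi(\tau)$. Then
\begin{multline}\label{eq:taylor}
f(e_h-e)+\Lambda(p_h-p)\\
=-hD\varphi(\tau)\frac{fd+2\Lambda}{d^3}+h^2D\varphi(\tau)^2\frac{fd+3\Lambda}{d^4}+O(h^3).
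\end{multline}
Lemmas~\ref{le:response} and~\ref{le:multiplier}, with $\sigma_h=\sigma$ and both signs of $h$, give the first-order condition
\begin{equation}\label{eq:FOC}
\int\varphi(\tau)\frac{fd+2\Lambda}{d^3}\,\dd s+\mu\frac{\varphi(\tau(0))}{d(0)^2}=0.
\end{equation}

\begin{lemma}\label{le:ends}
We have $\Lambda(\sigma)\ge0$, with strict inequality if $v(\sigma)>0$. Moreover, $fd+2\Lambda>0$ on $(0,h)\cup(\sigma-h,\sigma)$ for some $h>0$.
\end{lemma}

\begin{proof}
Near time zero, all intensities are bounded and bounded away from zero. A type with $K$ stages thus contributes at least $s^{K-1}/M$ to $f(s)$. As $m_k(t)\le Mt^k$ and $H_k(t,s)\le G_{k+1}(t,s)\le Ms^{K-k-1}$, it contributes at most $Ms^K$ to $\Gamma(s,\sigma)$. Hence $\Lambda(s)\ge-Msf(s)$, which proves the claim near zero.

Let $\Delta=e(\sigma-)-e(\sigma)$, so that $\nu(\{\sigma\})=\Delta-\kappa$. If $\kappa\le\Delta$, then $\nu\ge0$ and $\Lambda(\sigma)\ge\alpha$, and we conclude by continuity. Let $\kappa>\Delta$. Replace $\tau$ by $1$ on $[\sigma,\sigma+h)$ and take $\sigma_h=\sigma+h$. Then $A_h=F_h(\sigma)-F(\sigma)+hf(\sigma)+o(h)$, and Lemmas~\ref{le:response} and~\ref{le:multiplier} yield
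\[
\Lambda(\sigma)\big(p(\sigma-)-p(\sigma)\big)\ge(\kappa-\Delta)f(\sigma).
\]
Here $p(\sigma-)\ge p(\sigma)$. If $v(\sigma)>0$, then $f(\sigma)>0$ and so $\Lambda(\sigma)>0$. If $v(\sigma)=0$, then $p(\sigma)=0<p(\sigma-)$ and so $\Lambda(\sigma)\ge0$.

It remains to show that $\Lambda>0$ just before $\sigma$ in this last case. Now $\nu$ is carried by $[0,\sigma]$ and $\lambda_k(t)=O(\sigma-t)$. The probability of any transition during $(s,\sigma)$ is therefore $O((\sigma-s)^2)$. Up to errors of this order, $H_k(t,\sigma)=H_k(t,s)$ for $t\le s$, and $H_k(t,s')=\1_{\{k=K-1\}}$ for $s<t\le s'\le\sigma$. Thus, uniformly in $s'\le\sigma$,
\[
\Gamma(\sigma,s')-\Gamma(s,s')=\gamma(s'-s)^++O((\sigma-s)^2),
\]
where $\gamma>0$ is the sum of $2\theta_{K-1}m_{K-1}(\sigma)$ over the types. Integrating against $\nu$ and using $f(\sigma)=0$, we find
\[
\Lambda(s)=\Lambda(\sigma)+\gamma(\kappa-\Delta)(\sigma-s)+o(\sigma-s)>0.\qedhere
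\]
\end{proof}

\begin{proposition}\label{pr:finite}
The minimizer $\tau$ takes finitely many values on $[0,\sigma)$.
\end{proposition}

\begin{proof}
Otherwise, these values accumulate from one side at some $t^*$. Let $O_n$ be the open interval of length $1/n$ adjacent to $t^*$ on that side; then $O_n\subset(\tau(0),1)$ for large $n$. The intervals $I_n=\tau^{-1}(O_n)\subset(0,\sigma)$ are nested and have empty intersection, so they shrink to a point $s^*\in[0,\sigma]$. By right-continuity, every neighborhood of a value of $\tau$ has a preimage of positive length. Hence~\eqref{eq:FOC} shows that $fd+2\Lambda$ is not positive throughout $I_n$. By Lemma~\ref{le:ends} we have $s^*\in(0,\sigma)$, and thus $f(s^*)>0$.

Combining two test functions with disjoint supports, we find $\varphi$ supported in $O_n$ such that $\int\varphi(\tau)^2\,\dd s=1$ and $\int\Gamma(s,\sigma)\varphi(\tau)d^{-3}\,\dd s=0$. For $\tau_h=\tau+h\varphi(\tau)$, this gives $A_h=O(h^2)$. We use~\eqref{eq:taylor} and~\eqref{eq:FOC} in Lemmas~\ref{le:response} and~\ref{le:multiplier}, divide by $h^2$ and let $h\to0$. The result is
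\begin{equation}\label{eq:SOC}
\int\varphi(\tau)^2\frac{fd+3\Lambda}{d^4}\,\dd s\ge-M\|\varphi(\tau)\|^2\ge-M|I_n|,
\end{equation}
with $M$ independent of $n$ and $\varphi$. Let $d_n$ be any value of $d$ on $I_n$. By~\eqref{eq:FOC} for the test function $\varphi^2$, the left-hand side of~\eqref{eq:SOC} equals
\[
\int\varphi(\tau)^2\left[-\frac f{2d^3}+\frac32\Big(\frac1d-\frac1{d_n}\Big)\frac{fd+2\Lambda}{d^3}\right]\dd s.
\]
On $I_n$ we have $|d-d_n|\le|I_n|+1/n$ and $1/M\le d\le1$. So this integral is at most $-f(s^*)/2+o(1)$ as $n\to\infty$, contradicting~\eqref{eq:SOC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tiers}]
By Propositions~\ref{pr:sched} and~\ref{pr:finite}, the reward of any minimizer of $J_\mu$, $\mu\ge0$, has finitely many values on $[0,\alpha)$. Taking $\mu=0$ gives the first claim, and shows that the schedule $\tau$ in the second claim satisfies $J_0(\tau)>\inf J_0$. The minimizers $\tau_\mu$ from Lemma~\ref{le:compact} satisfy $J_0(\tau_\mu)\le\inf J_\mu\to\inf J_0$ as $\mu\downarrow0$. For small $\mu$, we rescale $\tau_\mu$ to the budget of $\tau$.
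\end{proof}

From now on we are in the single-stage case. Changing the unit of money, we assume $c=1/4$ and $D=\eps$. Set $x=v-V_0$, $u=\sqrt{1-F}$ and $a=x\sqrt{1+u^2}$. By Lemma~\ref{le:research},
\begin{equation}\label{eq:ODE}
\begin{gathered}
u'=-xu,\qquad x'=x^2-p,\qquad u''=pu,\qquad f=2u^2x,\\
a'=\frac{x^2}{\sqrt{1+u^2}}-p\sqrt{1+u^2}.
\end{gathered}
\end{equation}
Let $\Phi(u)=\int_u^1y^{-1}\sqrt{1+y^2}\,\dd y$, so that $\Phi(\sqrt{1-\alpha})=C$. Integrating by parts in $\int v\,\dd F=\int Fp\,\dd s=\int(1/u-u)u''\,\dd s$, we obtain
\begin{equation}\label{eq:energy}
\int_0^\infty v\,\dd F=\int_0^\infty a^2\,\dd s,\qquad\text{while}\quad\int_0^sa\,\dd t=\Phi(u(s)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Let $\tau$ minimize $J_\mu$ for some $\mu\in[0,1]$, with the notation above. Writing $S=u^2$ and $g(s)=\int_0^s\dd t/S(t)$, we have
\[
\Gamma(s,s')=2S(s)S(s')g(s\wedge s').
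\]

\emph{The cut-off.} As $\nu\ge0$ outside $\{\sigma\}$, the function $\Lambda/S$ is increasing on $[\sigma,\infty)$. If $v(\sigma)>0$, then $\Lambda>0$ there by Lemma~\ref{le:ends}, and $1<\tau<\infty$ just after $\sigma$. This contradicts~\eqref{eq:FOC} for a suitable $\varphi\ge0$ vanishing on $[0,1]$. Hence $\tau=\infty$ on $[\sigma,\infty)$. If $F(\sigma)>\alpha$, replacing $\tau$ by $\infty$ on $[\sigma-h,\sigma)$ preserves $T_\alpha\le1$ for small $h$. It also lowers $b_\mu$, by Lemma~\ref{le:response} and $\Lambda_0\ge F$. Thus $F(\sigma)=\alpha$. With Propositions~\ref{pr:finite} and~\ref{pr:unique}, this gives the form of optimal schemes and the uniqueness of their equilibria.

\emph{A bound on the top prize.} In the rest of this proof, constants depend only on $\alpha$. On $(0,\sigma]$ we have
\[
\Lambda=\mu+F+2SgQ,\qquad Q(s)=\int S(s')\frac{g(s\wedge s')}{g(s)}\,\nu(\dd s'),
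\]
and $Q$ is decreasing. From $\Lambda(\sigma)\ge0$ and $g(\sigma)\ge\sigma$ we get $Q(\sigma)\ge-1/((1-\alpha)\sigma)$. Since $S(s)g(s)\le s$, it follows that $\Lambda\ge-2/(1-\alpha)$ on $[0,\sigma]$.

Suppose there are at least two tiers, the first corresponding to the breakthrough times $[0,s_1)$. By~\eqref{eq:FOC},
\begin{equation}\label{eq:first}
\int_0^{s_1}\frac{fd+2\Lambda}{d^3}\,\dd s\le0.
\end{equation}
Hence the constant value $\int S\,\dd\nu$ of $Q$ on $(0,s_1)$ is negative. The function $\psi=ug$ solves $\psi''=p\psi$ with $\psi(0)=0$ and $\psi'(0)=1$, so it is increasing and $Sg\le\sqrt{1-\alpha}\,g(\sigma)$ on $[0,\sigma]$. As $\int S(-\dd\pi)=\pi(0)-b_0$, we obtain
\begin{align*}
0>\int S\,\dd\nu&=Q(\sigma)+\int S\Big(1-\frac g{g(\sigma)}\Big)(-\dd\pi)\\
&\ge-\frac1{(1-\alpha)\sigma}+(1-\sqrt{1-\alpha})\pi(0)-b_0.
\end{align*}
By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, $b_0\ge C^2/\sigma$. Therefore $\pi(0)\le Mb_0$. This also holds for one tier, where $\pi(0)=b_0/\alpha$.

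\emph{Existence.} The normalized minimizers $\tau_\mu$ satisfy $b_0(\tau_\mu)\to\inf J_0$ as $\mu\downarrow0$. By the last bound, Lemma~\ref{le:compact} applies to them and yields a minimizer of $J_0$.

\emph{Large $\eps$.} Let $\eps\ge1$. For the schedule equal to $1$ on $[0,\bar s)$ and $\infty$ afterwards, $u''=pu$ and $u'(\bar s)=0$ give $1\ge u(\bar s)\big(1+\int_0^{\bar s}s(1-s)^{-2}\,\dd s\big)$. So $F(\bar s)\ge\alpha$ for some $\bar s<1$ depending only on $\alpha$, and $\inf J_0\le\eps/(1-\bar s)$. A normalized minimizer of $J_0$ thus satisfies $e\le\pi(0)\le M\eps$. Hence $1/M\le d\le1$ and $\eps\le p\le M\eps$ on $[0,\sigma)$. It follows that $-u'(s)=\int_s^\sigma pu\,\dd t$ and $f(s)$ are comparable to $\eps(\sigma-s)$. As $u(\sigma)=\sqrt{1-\alpha}$, we see that $\sigma$ is comparable to $\eps^{-1/2}$. The integral in~\eqref{eq:first} is then at least $s_1(\sqrt\eps/M-M)$, which rules out a second tier for large $\eps$.
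\end{proof}

\subsection{Proofs for Section~\ref{se:conv}}

We first put the two models in a common form. With Poissonian development, $P=R\circ\rho$ decreases to zero in any equilibrium, by the argument in the proof of Proposition~\ref{pr:sched}. Lemma~\ref{le:research} then applies to the two stages with terminal payoff $P$. Conversely, any bounded, right-continuous $P$ decreasing to zero arises from the reward scheme $P\circ\rho^{-1}$, extended by zero. Let $v$ be the value of the second stage and set
\[
\pi=P,\qquad e=\pi-v,\qquad d=\eps/e,\qquad p=e^2/\eps,\qquad\tau(s)=s+d(s).
\]
Then $v'=-p$ as before, and $\tau$ is constant on any interval where $\pi$ is. The intensity in the second stage is $2/d$ and its cost rate is $p$. The mass $m=F-\rho$ in that stage solves $m'=f-2m/d$. Thus, the total cost of development is
\[
W=\int fe\,\dd s\quad\text{(fixed)},\qquad W=\int mp\,\dd s\quad\text{(Poissonian)}.
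\]
In both models, \eqref{eq:ODE} and~\eqref{eq:energy} hold, the budget is $b_0=\int v\,\dd F+W$, and $J_0=T_\alpha b_0$ is invariant under rescaling of time. If $T_\alpha=1$ and $\sigma$ now denotes $\min\{F=\alpha\}\le1$, then~\eqref{eq:energy} gives
\begin{equation}\label{eq:excess}
E:=J_0-C^2=\int_0^\sigma(a-C)^2\,\dd s+C^2(1-\sigma)+\int_\sigma^\infty a^2\,\dd s+W.
\end{equation}

The limiting objects are the smooth functions on $[-1,1]$ defined by
\[
\Phi(u_*(s))=Cs,\quad x_*=\frac C{\sqrt{1+u_*^2}},\quad V_*(s)=\int_s^1x_*^2\,\dd t,\quad v_*=x_*+V_*,
\]
together with
\[
f_*=2u_*^2x_*,\qquad\beta=\frac{x_*^2}{\sqrt{1+u_*^2}}=-v_*'\sqrt{1+u_*^2},\qquad w=\Big(\frac{6f_*}{\beta^2}\Big)^{1/3}.
\]
Let $\delta^3=\frac13\eps\log(1/\eps)$. In terms of the rank $r=1-u_*(s)^2$, $0\le s<1$, we have $\dd r=f_*\,\dd s$ and $w=12^{1/3}(1-r)^{1/3}(2-r)^{5/6}/C$, and $v_*(s)=R^*(r)$ for the budget $C^2$. It follows that
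\begin{equation}\label{eq:constants}
E_\eps:=\frac{3\delta^2}2\int_0^1\frac{f_*}w\,\dd s=C_1\big(\eps\log(1/\eps)\big)^{2/3},\qquad\frac1\delta\int_0^1\frac{\dd s}w=N_\eps.
\end{equation}

\begin{lemma}\label{le:conv}
Consider equilibria with $T_\alpha=1$ along a sequence $\eps\to0$, and suppose that $E\to0$. Then $\sigma\to1$, and $(u,x,f,v,e)\to(u_*,x_*,f_*,v_*,0)$ locally uniformly on $(0,1)$. Moreover, the rewards converge locally uniformly on $(0,\alpha)$ to $R^*$ with $B=C^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:excess}, $\sigma\to1$ and $a\to C\1_{[0,1]}$ in $L^2(\R_+)$. Hence $u\to u_*$ uniformly on $[0,1]$ by~\eqref{eq:energy}, $x\to x_*\1_{[0,1]}$ in $L^2(\R_+)$, and $V_0(s)=\int_s^\infty x^2\,\dd t\to V_*(s)$ uniformly on $[0,1]$. So $v\to v_*$ in $L^2[0,1]$, and locally uniformly by monotonicity. As $\int_s^\infty e^2\,\dd t=\eps v(s)\to0$ for $s>0$, the same argument applies to $\pi$. The claims about $x,f,e$ follow.

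With fixed development, $R(F)=\pi$ yields the convergence of $R$. With Poissonian development we have $R(F-m)=\pi$, and it suffices to show $m(s)\to0$ for $s\in(0,1)$. For small $h>0$,
\[
m(s)\le\exp\Big(-2\int_{s-h}^s\frac pe\,\dd t\Big)+F(s)-F(s-h).
\]
The integral tends to infinity because $e\to0$ while $v(s-h)-v(s)$ has a positive limit. It remains to let $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:asymp}]
By scaling, \eqref{eq:expansion} is equivalent to $\inf J_0=C^2+E_\eps+o(\delta^2)$.

\emph{Upper bound.} Let $t_0=1$ and $t_{j+1}=t_j-\delta w(t_j)$, until $-1/2$ is passed. On each cell $[t_{j+1},t_j)$, let $P$ be the value of $v_*$ at the midpoint, and let $P=0$ from time $1$ on. We offer this prize for arriving by $t_j$, and let $v$ be the resulting value of a breakthrough. In both models, an agent at time $s$ can secure arrival by $t$ at the cost $\eps/(t-s)$; in the Poissonian one, by approximating the intensity $2/(t-\cdot)$. Taking $t=t_j$ or $t=t_{j-1}$ shows that
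\[
0\le P(s)-v(s)\le\min\{\eps/(t_j-s),M\delta\},\qquad s\in[t_{j+1},t_j),
\]
where $M\delta$ is replaced by $M$ for $j=0$. The integral of $P-v$ over a cell is thus at most $\eps\log(M\delta^2/\eps)=(1+o(1))\delta^3$ for $j\ge1$, and $O(\delta^3)$ for $j=0$. Moreover, $\int(P-v)^2\,\dd s=O(\eps)=o(\delta^2)$.

Hence $\zeta=v-v_*$ satisfies $\zeta\le M\delta$, $\int\zeta^2\,\dd s=O(\delta^2)$ and $\sup_s|\int_s^1\zeta\,\dd t|=O(\delta^2)$. The difference $Z=V_0-V_*$ is bounded and solves
\[
-Z'=2x_*(\zeta-Z)+(\zeta-Z)^2,\qquad Z(1)=0.
\]
Integration by parts and Gronwall's lemma give $Z=O(\delta^2)$. Define $u$ by $u'=-xu$ and $u(1)^2=1-\alpha-\eps^{3/4}$. Then $u=u_*+O(\delta^2)$, so that $u(s_0)=1$ for some $s_0=O(\delta^2)$.

We start the race at time $s_0$. With fixed development, the optimal arrival times form a schedule, as in the proof of Proposition~\ref{pr:sched}. In both models we thus have an equilibrium of a tiered scheme with at most $(1+o(1))N_\eps$ tiers, and $F(1)=\alpha+\eps^{3/4}$. With fixed development, all these agents arrive by time $1$. With Poissonian development, $d(s)=1-s+d(1-)$ on the last cell, where $d(1-)=O(\eps)$. Hence
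\[
m(1)\le\Big(\frac{d(1-)}{d(t_1)}\Big)^2+\int_{t_1}^1f(s)\Big(\frac{d(1-)}{d(s)}\Big)^2\dd s=O(\eps).
\]
In either case, $T_\alpha\le T:=1-s_0$ for small $\eps$.

We have $a-C=\zeta\sqrt{1+u_*^2}+O(\delta^2)$. The expected cost of development after a breakthrough at $s$ is at most $P(s)-v(s)$, and $f\le f_*+O(\delta)$. Summing over the cells yields
\[
\int_{s_0}^1(a-C)^2\,\dd s+W\le(1+o(1))\,\delta^2\int_0^1\Big(\frac{\beta^2w^2}{12}+\frac{f_*}w\Big)\dd s=E_\eps+o(\delta^2).
\]
Since $\int_{s_0}^1a\,\dd s=C+O(\eps^{3/4})$, this means $b_0+C^2T\le2C^2+E_\eps+o(\delta^2)$. Therefore
\[
J_0\le Tb_0\le\frac{(b_0+C^2T)^2}{4C^2}\le C^2+E_\eps+o(\delta^2).
\]

\emph{Lower bound.} Consider equilibria with $T_\alpha=1$ and $E=O(\delta^2)$, so that Lemma~\ref{le:conv} applies. Fix a compact interval $I\subset(0,1)$, positive constants $f_I<\min_If_*$ and $\beta_I<\min_I\beta$, and $\eta\in(0,1/6)$. Let $W_I$ be the contribution of $I$ to $W$. Set
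\[
l_1=\eps^{2/3-\eta},\qquad l_2=\eps^{1/3+\eta},\qquad\text{so that}\quad\eps\log(l_2/l_1)=(1-6\eta)\delta^3.
\]
Let $z=d$ for fixed and $z=m$ for Poissonian development. Let $I_1,\dots,I_N$ be those components of $\{z>l_1\}\cap I$ on which $z$ exceeds $l_2$ somewhere, and let $\ell_j$ be their lengths. We claim that
\begin{equation}\label{eq:claims}
\int_I\Big(pz+\frac\eps z\Big)\dd s=O(\delta^2),\qquad W_I\ge(1-6\eta)f_I\delta^3N-O(\delta^3).
\end{equation}
In the second bound we may ignore the at most two components touching $\partial I$.

With fixed development, $pz=\eps/z=e$, which gives the first bound. If $s_j$ is the right end of $I_j$, then $d(s)\le l_1+s_j-s$ for $s<s_j$, because $\tau$ is increasing. Hence $\ell_j\ge l_2-l_1$ and $\int_{I_j}e\,\dd s\ge\eps\log(l_2/l_1)$.

With Poissonian development, the equation for $m$ gives
\[
mp=\frac{\eps(f-m')^2}{4m}=\frac{\eps(f^2+m'^2)}{4m}-\frac\eps2f\,(\log m)'.
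\]
Near $I$ we have $d\ge\eps$ for small $\eps$, so that $\eps/M\le m\le1$ on $I$. Moreover, $f=2u^2(v-V_0)$ has uniformly bounded variation on $I$. After integration by parts, the last term thus contributes $O(\delta^3)$. The preceding term dominates both $\eps f_I^2/(4m)$ and $\frac\eps2f_I|(\log m)'|$. As $m$ rises from $l_1$ to $l_2$ and returns within $I_j$, \eqref{eq:claims} follows.

The first bound in~\eqref{eq:claims} shows that $\{z\le l_2\}\cap I$ has measure $O(l_2\delta^2/\eps)=o(1)$ and that $\sum_j\int_{I_j}p\,\dd s=O(\delta^2/l_1)=o(1)$. In particular, $\sum_j\ell_j\to|I|$. By~\eqref{eq:ODE}, on $I_j$ the function $a$ differs by at most $\sqrt2\int_{I_j}p\,\dd s$ from a function with slope at least $\beta_I$. Hence
\[
\Big(\int_{I_j}(a-C)^2\,\dd s\Big)^{1/2}\ge\frac{\beta_I\ell_j^{3/2}}{\sqrt{12}}-\sqrt{2\ell_j}\int_{I_j}p\,\dd s.
\]
We discard the components for which the last term exceeds $\eta$ times the one before; their total length is $o(1)$. For the others, set $y_j=\ell_j/(\delta w_I)$, where $w_I=(6f_I/\beta_I^2)^{1/3}$. Then $\delta\sum_jy_j\to|I|/w_I$ and
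\[
\frac{\beta_I^2\ell_j^3}{12}+f_I\delta^3=f_I\delta^3\Big(\frac{y_j^3}2+1\Big)\ge f_I\delta^3\Big(\frac{3y_j}2+(y_j-1)^2\Big).
\]
Together with~\eqref{eq:claims}, this yields
\begin{equation}\label{eq:local}
\frac1{\delta^2}\Big[\int_I(a-C)^2\,\dd s+W_I\Big]\ge(1-6\eta)f_I\Big[\frac{3|I|}{2w_I}+\delta\sum_j(y_j-1)^2\Big]-o(1).
\end{equation}
We sum~\eqref{eq:local} over the intervals $I$ of a partition of $[\eta,1-\eta]$ with mesh at most $\eta$, taking $f_I$ and $\beta_I$ within $\eta$ of the respective minima. Letting first $\eps\to0$ and then $\eta\to0$, we obtain $E\ge E_\eps-o(\delta^2)$ from~\eqref{eq:excess} and~\eqref{eq:constants}. This proves~\eqref{eq:expansion}.

\emph{The number of tiers.} Suppose that $E=E_\eps+o(\delta^2)$. The convergence of the rewards follows from Lemma~\ref{le:conv} by scaling. Summing~\eqref{eq:local} as above shows that $\limsup_{\eps\to0}\delta\sum(y_j-1)^2$ tends to zero with $\eta$, where the sum is now over the whole partition. For any $\gamma>0$ we have $y\le1+\gamma+(y-1)^2/\gamma$. As $\delta\sum y_j\to\sum_I|I|/w_I$, the total number of components is at least $(1-2\gamma)N_\eps$ if first $\eta$ and then $\eps$ is chosen small enough.

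Consider the components that do not touch a partition point. Each has length at least $(l_2-l_1)/M$; in the Poissonian model, this holds because $m'\le f$. At its right end $s_j$ we have $d(s_j-)\le Ml_1$; in the Poissonian model, this holds because $m(s_j)=l_1$ and $m'(s_j-)\le0$. Since $l_1=o(l_2)$, the values $\tau(s_j-)$ are distinct. So $\pi$ is not constant between any two of the points $s_j-$, and the values $\pi(s_j-)$ are distinct as well. They belong to ranks below $\alpha$, as $s_j<\sigma$. This proves (ii) and completes (i).

\emph{Concave rewards.} If (iii) fails, there is a sequence $\eps\to0$ with concave rewards, $T_\alpha=1$ and $E=o(\sqrt\eps)$. By Lemma~\ref{le:conv} and concavity, these rewards have a common Lipschitz constant $L$ on the ranks corresponding to $s\in[\frac15,\frac45]$. On this interval $e'=p+\pi'$, and hence
\[
e'\ge\frac{e^2}\eps-Lf\quad\text{(fixed)},\qquad e'\ge\frac{e(e-2Lm)}\eps\quad\text{(Poissonian)}.
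\]
Set $Y=e$ in the first case and $Y=e-4Lm$ in the second. In both cases, $Y'\ge Y^2/(2\eps)-4Lf$ wherever $Y>0$. For a large constant $A$, once $Y\ge A\sqrt\eps$ we have $Y'\ge Y^2/(4\eps)$, and $Y$ explodes within time $4\sqrt\eps/A$. Hence $Y\le A\sqrt\eps$ on $[\frac15,\frac35]$.

With fixed development, this means $d\ge\sqrt\eps/A$. With Poissonian development, it gives $m'\ge f-2m(4Lm+A\sqrt\eps)/\eps$, and so $m\ge\sqrt\eps/M$ on $[\frac25,\frac35]$. The integrand of $W$ is $fdp$ or $mp$, respectively. In both cases,
\[
E\ge W\ge\frac{\sqrt\eps}M\big(v(\tfrac25)-v(\tfrac35)\big).
\]
As $v\to v_*$ and $v_*$ is strictly decreasing, this contradicts $E=o(\sqrt\eps)$.
\end{proof}

\end{document}
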